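# A Multi-Window Approach to Minimax-Optimal Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batch learning, the fat-shattering dimension of a class describes how well it can be learned. Under concept drift, optimal rates are known for binary classifiers and some specific problems. For general classes, the standard guarantee balances the estimation error of a sliding window against the drift inside it. We show that this balance can be far from optimal, and we determine the minimax rate for every bounded class. If consecutive distributions differ by at most $\Delta$ in total variation, the minimax error lies, up to universal constants, between $\sup_\gamma \gamma\min\{1,(\Delta\,\mathrm{fat}(\gamma))^{1/3}\}$ and $\int_0^1\min\{1,(\Delta\,\mathrm{fat}(\gamma))^{1/3}\}\,d\gamma$. These bounds differ by at most one logarithm, and each is attained. For $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, the rate is $\Delta^{1/3}$ if $p<3$ and $\Delta^{1/p}$ if $p>3$. The optimal algorithm uses a different window at every scale of accuracy, and a variant adapts to arbitrary unknown drift. A single sliding window loses a polynomial factor whenever $p>2$, and for least-squares regression whenever $p>0$.

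## 1 Introduction

Classical learning theory assumes that all data come from one distribution. In a data stream the distribution may change, which is known as *concept drift*. The usual remedy is to train on a *sliding window* of recent observations [8]. Hinder, Vaquet, Komnick, and Hammer [12] point out that this practice lacks a foundation comparable to statistical learning theory, and they propose to make windows the basic objects of such a theory. Two questions are then central: how well can a given class be learned under drift, and does a sliding window achieve this optimum?

For binary classification, both answers are known. In the model of slow drift [4, 11], consecutive distributions differ by at most $\Delta$ in total variation. A class of VC dimension $d$ then has minimax excess risk of order $(d\Delta)^{1/3}$, and a sliding window attains it [3, 15]. For general classes, Mohri and Muñoz Medina [18] proved an upper bound of order
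$$\min_n\,(\mathfrak R_n+n^{-1/2}+n\Delta),\tag{1}$$
where $\mathfrak R_n$ is the Rademacher complexity on a window of length $n$. Later work extends this trade-off to dependent data [10], data-driven windows [13, 16], and weighted risk minimization [6]. It is known to be optimal for discrete distributions, as is its analogue for smooth densities with $L_2$ drift [17]. To our knowledge, the minimax rate for general classes has remained unknown.

In this work, we answer both questions for all bounded real-valued classes. The rate is given by an entropy integral in which the square root of batch learning is replaced by a cube root, and it can be polynomially smaller than (1). The reason is that drift over $n$ steps changes the mean of a function of amplitude $\gamma$ by only $O(\gamma n\Delta)$. Fine details of a model therefore become outdated more slowly than its coarse shape, and they can be learned from longer windows. We turn this observation into a chaining scheme [7] with one window per scale. Resolution-dependent smoothing in time is familiar from wavelet estimation [19]. Here no basis is available, so the decomposition into scales must itself be learned from the drifting data.

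The remainder is organized as follows. Section 2 fixes the setup. Section 3 states the minimax results and compares them with sliding windows. Section 4 describes the algorithm. Section 5 shows that the bounds are sharp and treats least-squares regression, and Section 6 concludes. The proofs are collected in Section 7.

## 2 Preliminary Notes: Drifting Streams and Learning Tasks

We index observations by their age. A *stream* consists of independent points $Z_t\sim\mathcal D_t$, $t=1,\dots,N$, where $Z_1$ is the most recent one. Performance is measured under the present distribution $\mathcal D_0$. Conditionally on its time stamps, a sample from a distribution process in the sense of [12] is such a stream. We write $Pf=\int f\,dP$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

**Definition 1 (Drift Profile, Drift Rate).** A stream has *profile* $0\le\Delta_1\le\dots\le\Delta_N\le1$ if $\|\mathcal D_t-\mathcal D_0\|\le\Delta_t$ for all $t$. It has *rate* $\Delta\in(0,1]$ if $\|\mathcal D_t-\mathcal D_{t-1}\|\le\Delta$ for all $t$. Whenever we consider a rate, we assume $N\ge1/\Delta$.

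Every stream has a profile. Given one, put $\tau(0)=0$, $\tau(\infty)=1$, and
$$\tau(k)=\min\Big\{1,\ \min_{1\le n\le N}\big(\sqrt{k/n}+\Delta_n\big)\Big\}\qquad(0<k<\infty).$$
This is the usual window trade-off for a problem of dimension $k$. A stream of rate $\Delta$ has the profile $\Delta_t=\min\{1,t\Delta\}$, for which
$$\min\{1,(k\Delta)^{1/3}\}\le\tau(k)\le3\min\{1,(k\Delta)^{1/3}\}\qquad(k\ge1).\tag{2}$$
The lower bound is the weighted AM–GM inequality. For the upper bound, take $n=\lceil k^{1/3}\Delta^{-2/3}\rceil$ when $k\Delta\le1$.

**Definition 2 (Fat-Shattering Dimension).** A class *$\gamma$-shatters* $z_1,\dots,z_d$ if there are numbers $s_1,\dots,s_d$ such that for every $\sigma\in\{\pm1\}^d$ some member $f$ satisfies $\sigma_j(f(z_j)-s_j)\ge\gamma$ for all $j$. We denote the supremum of such $d$ by $\mathrm{fat}(\gamma)$.

Finiteness of $\mathrm{fat}$ at all scales characterizes distribution-free uniform convergence in the batch setup [1]. We study the two tasks of that theory.

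**Definition 3 (Uniform Estimation, Agnostic Learning).**

1. In *uniform estimation*, $\mathcal F$ is a class of $[-1,1]$-valued functions that contains $0$ and whose members vanish at a common point $z_0$. The algorithm outputs a map $\hat D:\mathcal F\to\mathbb R$. Its error is $\sup_f|\hat D(f)-\mathcal D_0f|$.
2. In *agnostic learning*, $Z=(X,Y)$ with $Y\in[0,1]$, and $\mathcal H$ is a class of $[0,1]$-valued functions of $X$. The algorithm outputs $\hat h\in\mathcal H$, or an arbitrary predictor if $\mathcal H$ is convex. Its error is $\mathcal D_0|\hat h(X)-Y|-\inf_{h\in\mathcal H}\mathcal D_0|h(X)-Y|$.

The normalization in the first task is harmless. For any $[0,1]$-valued class, replacing $f$ by $f-f(z_0)$ and adding $0$ leaves the task unchanged. For binary classes and labels, the second task is classification with the 0–1 loss.

To ensure measurability, we assume that every member of the class is the pointwise limit of a sequence from a fixed countable subclass. Our algorithms use this subclass. By dominated convergence, the optimal risk is unchanged, and estimates extend to the whole class with the same error by taking upper limits.

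The constants $c,C>0$ may change between occurrences. They are universal, except that they may depend on the class when we assume $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$. Statements under that assumption concern sufficiently small $\Delta$.

## 3 A Minimax Theory for Stream Learning

Unless stated otherwise, the results of this section hold for both tasks.

### 3.1 Drift at a Bounded Rate

Let $R(\Delta)$ be the minimax expected error over all streams of rate $\Delta$.

**Theorem 1.** *For every class and every rate $\Delta$,*
$$c\,\sup_{\gamma>0}\ \gamma\min\big\{1,(\Delta\,\mathrm{fat}(\gamma))^{1/3}\big\}\ \le\ R(\Delta)\ \le\ C\int_0^1\min\big\{1,(\Delta\,\mathrm{fat}(\gamma))^{1/3}\big\}\,d\gamma .$$

If the supremum equals $M$, then the integrand is at most $\min\{1,M/\gamma\}$. Hence
$$cM\le R(\Delta)\le CM\ln(e/M).$$
Section 5.1 shows that the order of growth of $\mathrm{fat}$ cannot determine $R(\Delta)$ more precisely. On an infinite stream, the upper bound applies at every step after the first $\lceil1/\Delta\rceil$. The lower bound also holds for the long-run average error (Section 7.4).

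For binary classes, Theorem 1 recovers the rate $(d\Delta)^{1/3}$ of [3, 15]. Evaluating the two sides in general gives the following.

**Corollary 1.** *We have $R(\Delta)\to0$ as $\Delta\to0$ if and only if $\mathrm{fat}(\gamma)<\infty$ for all $\gamma>0$. If $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, then*
$$R(\Delta)\asymp\Delta^{1/3}\quad\text{for }p<3,\qquad R(\Delta)\asymp\Delta^{1/p}\quad\text{for }p>3.$$

For example, the 1-Lipschitz functions on $[0,1]^p$ have $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$. The corollary thus covers Lipschitz regression and estimation in the Wasserstein-1 distance.

### 3.2 Arbitrary and Unknown Drift

Drift may also be abrupt or irregular, and its size is rarely known. The same description applies in this generality.

**Theorem 2.** *Consider any class and any profile.*

1. *Every algorithm, even one that knows the profile, has expected error at least $c\sup_\gamma\gamma\,\tau(\mathrm{fat}(\gamma))$ on some stream with this profile.*
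2. *Let $\phi\ge\max\{1,\mathrm{fat}\}$ be non-increasing, $\delta\in(0,1)$, and $\lambda=\ln(24\ln^2(eN)/\delta)$. There is an algorithm, depending only on the class, $\phi$, $N$, and $\delta$, whose error on every stream with this profile is, with probability at least $1-\delta$, at most*
$$C\Lambda\Big(\int_0^1\tau(\phi(\gamma))\,d\gamma+\tau(\lambda)\Big),\qquad\Lambda=\ln\frac e{\tau(1)}.$$
*If $\phi(\gamma/2)\le\beta\phi(\gamma)<\infty$ for all $\gamma$, the bound also holds with $\Lambda=\ln(4\beta)$.*

Note that $\tau(\lambda)\le\sqrt\lambda\,\tau(1)$. For each non-trivial class, one algorithm is therefore minimax optimal up to logarithmic factors for all profiles simultaneously. The closest earlier result [16] competes with the trade-off of the best single window. We show next that this is a weaker benchmark.

### 3.3 Connection to the Single-Window Setup

**Definition 4 (Single-Window Rule).** A *single-window rule* chooses $n$, possibly depending on the class and on $\Delta$. It then outputs a possibly randomized function of the unordered sample $Z_1,\dots,Z_n$.

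**Theorem 3.**

1. *If $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, then every single-window rule has expected error at least $c\Delta^{1/(1+\max\{2,p\})}$ on some stream of rate $\Delta$.*
2. *Let $\mathcal H$ be the class of 1-Lipschitz functions $[0,1]^p\to[0,1]$ for the maximum norm, where $p\ge3$. Fix any empirical risk minimization rule. There is a stream of rate $\Delta$ on which, with probability $1-o(1)$ as $\Delta\to0$, this rule has error at least $c\Delta^{1/(p+1)}$ for all window lengths simultaneously.*

By the second part, no method of selecting the window can make empirical risk minimization optimal, even in hindsight. The table summarizes the rates. Its batch column is classical (see [21]), and the upper bounds in the middle column follow from (1).

| | Batch, $n$ points | Best single-window rule | Minimax under drift |
|---|---|---|---|
| $p<2$ | $n^{-1/2}$ | $\Delta^{1/3}$ | $\Delta^{1/3}$ |
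| $2<p<3$ | $n^{-1/p}$ | $\Delta^{1/(p+1)}$ | $\Delta^{1/3}$ |
| $p>3$ | $n^{-1/p}$ | $\Delta^{1/(p+1)}$ | $\Delta^{1/p}$ |

Drift thus moves the phase transition from $p=2$ to $p=3$. Below it, the whole class can be tracked at the same rate as the bias of one coin. Above it, the stream is as useful as $1/\Delta$ independent draws from $\mathcal D_0$, although the distribution may change completely within $1/\Delta$ steps.

## 4 An Algorithmic Approach: One Window per Scale

We describe the estimator for a class $\mathcal F$ of $[-1,1]$-valued functions. For learning, we apply it to the losses and minimize the estimated risk.

Fix a non-increasing $\phi\ge\max\{1,\mathrm{fat}\}$. For integers $j\ge0$ and real $k\ge0$, define
$$a_j=(2/3)^j,\qquad d_j=\phi(a_j/3),\qquad K_j=\Big(\sum_{s=0}^{j-1}\sqrt{d_s}\Big)^2,\qquad\alpha(k)=\min\{a_j:K_j\le k\}.$$
The minimum exists because $K_0=0$ and $K_j\ge j^2$. The number $\alpha(k)$ is an accuracy at which $\mathcal F$ behaves like a class of dimension $k$. To state this, call $V\subset\mathbb R^n$ an *$\varepsilon$-cover on* $z_1,\dots,z_n$ if every vector $(f(z_t))_t$ is within $\varepsilon$ of $V$ in the maximum norm.

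**Lemma 1.** *For $n\ge k\ge1$, the class has an $\alpha(k)$-cover of size at most $\exp(32k\ln^2(en/k))$ on any $n$ points.*

Bounds of this type go back to [1, 21]. We prove the form we need, which has no logarithm of the accuracy.

The algorithm has *levels* $i=1,\dots,I$, with integer dimensions $1\le k_1\le\dots\le k_I\le N/2$. Each level has *stages* $l=0,1,\dots$. Put
$$w_{i,l}=16^lk_i,\qquad\varepsilon_{i,l}=\alpha(2^lk_i),\qquad\Gamma_{i,l}=\sum_{s=0}^l\varepsilon_{i,s},\qquad\theta_{i,l}=12(\Gamma_{i-1,l}+\Gamma_{i,l}),$$
where $\Gamma_{0,l}=1$. The *odd window* of size $w$ is $Z_1,Z_3,\dots,Z_{2w-1}$, and the *even window* is $Z_2,Z_4,\dots,Z_{2w}$. We write $\mathrm{clip}_\theta$ for the projection onto $[-\theta,\theta]$.

**Algorithm 1 (Chained Windows).** Set $q_{0,l}=0$. For every level $i$, every stage $l$ with $2w_{i,l}\le N$, and every $f\in\mathcal F$, do the following.

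1. *Approximate.* Greedily select a maximal set of functions whose pairwise distances exceed $2\varepsilon_{i,l}$ in the maximum norm on the odd window of size $w_{i,l}$. Let $\pi_{i,l}$ be the first selected function within $2\varepsilon_{i,l}$ of $f$ on that window.
2. *Keep only large corrections.* Set $q_{i,0}=\pi_{i,0}$ and
$$q_{i,l}=q_{i,l-1}+(\pi_{i,l}-\pi_{i,l-1})\,\mathbf 1\big[|\pi_{i,l}-\pi_{i,l-1}|>12\varepsilon_{i,l-1}\big].$$
3. *Extract the detail.* Set $v_{i,l}=\mathrm{clip}_{\theta_{i,l}}(q_{i,l}-q_{i-1,l})$.
4. *Average.* Let $\hat D_{i,l}(f)$ be the mean of $v_{i,l}$ over the even window of size $w_{i,l}$.

The functions $\pi_{i,l}$, $q_{i,l}$, and $v_{i,l}$ depend on $f$. Step 3 keeps fine details small even on outdated observations, which limits their bias. Step 2 makes consecutive stages agree outside a set of small probability, which avoids a logarithmic loss.

It remains to choose a stage for each level. If the profile is known, let
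$$L_i=\max\{l\ge0:\ 2w_{i,l}\le N\text{ and }\Delta_{2w_{i,l}}\le4^{-l}\}.$$
The *tuned estimator* is $\sum_i\hat D_{i,L_i}(f)$.

If the profile is unknown, we intersect confidence intervals as in [9, 14]. For each $i$ and $f$, intersect the intervals $\hat D_{i,l}(f)\pm C_0\theta_{i,l}4^{-l}$ over the available stages $l=0,1,\dots$ for as long as the result is non-empty. Here $C_0$ is the universal constant of Lemma 3 below. The *adaptive estimator* is the sum over $i$ of the midpoints of the last non-empty intersections.

**Proposition 1.** *Put $\Gamma_0=1$, $\Gamma_i=\Gamma_{i,L_i}$, $L_{I+1}=0$, and*
$$G_i=\sum_{j=i-1}^I\Gamma_j,\qquad\Phi=\sum_{i=1}^{I+1}4^{-L_i}G_i.$$
*The tuned estimator has expected error at most $C\Phi$. The adaptive estimator has error at most $C\Phi$, except with probability at most $\sum_{i=1}^I8(L_i+1)e^{-k_1}$.*

We allow $I=0$, in which case both estimators are zero and $\Phi=1$.

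## 5 Examples and Applications

### 5.1 Attaining Both Bounds

The logarithmic gap in Theorem 1 reflects a real difference between classes.

**Proposition 2.** *There are two classes with $\mathrm{fat}(\gamma)\asymp\gamma^{-3}$ whose minimax errors for uniform estimation are of order $\Delta^{1/3}$ and $\Delta^{1/3}\ln(1/\Delta)$, respectively.*

### 5.2 Application to Least-Squares Regression

In Section 3, a single window fails only for large classes. With the squared loss, it fails at every positive exponent.

**Theorem 4.** *Let $\mathcal H$ be a convex class with values in $[1/4,3/4]$ and $\mathrm{fat}(\gamma)\asymp\gamma^{-p}$, where $p>0$. Consider streams of rate $\Delta$ with $Y\in[0,1]$ for which the regression function $h^*$ of $\mathcal D_0$ belongs to $\mathcal H$. Measure the error by $\mathcal D_0(\hat h-h^*)^2$. The minimax expected error lies between*
$$c\,\Delta^{2/(3+\max\{1,p\})}\qquad\text{and}\qquad C\ln^3(1/\Delta)\,\Delta^{2/(3+\max\{1,p\})}.$$
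*Every single-window rule has worst-case expected error at least $c\Delta^{2/(4+p)}$.*

For Lipschitz regression on an interval, the optimal rate is therefore $\Delta^{1/2}$ up to logarithms, while a single window cannot beat $\Delta^{2/5}$.

## 6 Concluding Remarks and Future Work

We determined the minimax error under total variation drift for every bounded class, as precisely as the growth of its fat-shattering dimension allows. The result supports the window-based view of [12] with one amendment: an optimal learner may need several nested windows at once.

Several limitations remain. Our algorithms are not computationally efficient in general, and they rely on independent observations. The guarantees in [16, 18] also hold when drift is measured by the weaker class-dependent discrepancy, and we claim no improvement under that assumption. For non-convex classes, our learning lower bound covers only algorithms that output a member of the class. Finally, it would be interesting to find a quantity, finer than the dimension, that determines $R(\Delta)$ up to a constant for every class.

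## 7 Proofs

### 7.1 Proof of Lemma 1

We use the halving argument of [2]. A family $\mathcal C\subset\{+1,-1,*\}^n$ *shatters* a set of coordinates if all sign patterns occur on it. Suppose that all shattered sets have size at most $d$, where $1\le d\le n$. We claim that there are at most $\exp(2d\ln^2(en/d))$ sign vectors such that every $c\in\mathcal C$ agrees with one of them outside its stars.

Let $s(\mathcal C)$ count the shattered sets, so that $s(\mathcal C)\le(en/d)^d$. For a coordinate $t$, let $\mathcal C^\pm$ be the subfamilies with value $\pm1$ at $t$. Neither shatters a set containing $t$. If both shatter $A$, then $\mathcal C$ shatters both $A$ and $A\cup\{t\}$. Thus $s(\mathcal C)\ge s(\mathcal C^+)+s(\mathcal C^-)$.

Given $c$, process the coordinates in order. At each one, predict the sign $y$ whose current subfamily has the larger value of $s$, with a fixed rule for ties. If $c_t=-y$, write $-y$ and restrict the current family to that sign. Otherwise write $y$ and keep the family. The current family always contains $c$, so $s\ge1$, and each correction at least halves $s$. There are hence at most $u=d\log_2(en/d)$ corrections, and their positions determine the written vector. Since $u\ge d$, the number of written vectors is at most $\sum_{r\le u}\binom nr\le(en/d)^u$. This proves the claim.

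We now construct $a_s$-covers $V_s$, starting with $V_0=\{0\}$. For $g\in V_s$, encode each $f$ at coordinate $t$ by $+1$ if $f(z_t)\ge g_t+a_s/3$, by $-1$ if $f(z_t)\le g_t-a_s/3$, and by $*$ otherwise. The resulting family shatters at most $d_s$ coordinates. For every sign vector $y$ supplied by the claim, put $g+(a_s/3)y$ into $V_{s+1}$. If $f$ is within $a_s$ of $g$, it is within $2a_s/3=a_{s+1}$ of one of these vectors.

Let $\alpha(k)=a_j$. For $s<j$ we have $d_s\le K_j\le k\le n$ and
$$\ln(en/d_s)\le\ln(en/k)\ln(ek/d_s)\le4(k/d_s)^{1/4}\ln(en/k).$$
Therefore
$$\ln|V_j|\le2\sum_{s<j}d_s\ln^2(en/d_s)\le32\sqrt{kK_j}\,\ln^2(en/k)\le32k\ln^2(en/k).\qquad\square$$

### 7.2 Proof of Proposition 1

The proof uses only $|f|\le1$ and the conclusion of Lemma 1. We first show, by double sampling [22], that the approximations generalize.

**Lemma 2.** *Suppose that $\mathcal F$ has an $\varepsilon$-cover of size at most $e^\kappa$ on any $2w$ points. Draw $w$ independent points with mean distribution $P$, and let $y\ge1$. With probability at least $1-e^{-y}$, all $f,g\in\mathcal F$ that differ by at most $2\varepsilon$ on the sample satisfy*
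$$P(|f-g|>6\varepsilon)\le m:=8(\kappa+y)/w.$$

*Proof.* Draw an independent copy of the sample. If a violating pair exists, then by Chebyshev's inequality and $mw\ge8$, it differs by more than $6\varepsilon$ on at least $mw/2$ points of the copy with conditional probability at least $1/2$.

Fix the $2w$ points and a cover on them, and swap each point with its copy independently with probability $1/2$. This preserves the joint law. On the event just described, two cover elements differ by more than $4\varepsilon$ at no point of the sample and at $mw/2$ or more points of the copy. For a fixed pair of cover elements, this has probability at most $2^{-mw/2}$. The failure probability is thus at most $2e^{2\kappa}16^{-(\kappa+y)}\le e^{-y}$. $\square$

Note that $L_1\ge\dots\ge L_I$. Set $L_0=L_1$ and $B_{0,l}=\emptyset$, and define
$$B_{i,l}=\{|f-\pi_{i,l}|>6\varepsilon_{i,l}\},\qquad U_i=B_{i,L_i}\cup\bigcup_{l=L_i}^{L_{i-1}}B_{i-1,l}.$$
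Step 2 gives $|q_{i,l}-\pi_{i,l}|\le12\sum_{s<l}\varepsilon_{i,s}$ everywhere. Since $\varepsilon_{i,l}$ is non-increasing in $l$, we obtain three facts.

- **(a)** Outside $B_{i,l}$, we have $|q_{i,l}-f|\le12\Gamma_{i,l}$.
- **(b)** Outside $B_{i,l}\cup B_{i,l-1}$, we have $q_{i,l}=q_{i,l-1}$.
- **(c)** Outside $B_{i,l}\cup B_{i-1,l}$, we have $v_{i,l}=q_{i,l}-q_{i-1,l}$.

Facts (a) and (b) also hold for $i=0$.

**Lemma 3.** *Fix $1\le i\le I$, $0\le L\le L_i$, and $x\ge1$. With probability at least $1-8e^{-xk_1}$, all $f\in\mathcal F$ satisfy*
$$\mathcal D_0(U_i)\le C_0x4^{-L_i},\qquad|\hat D_{i,L}(f)-\mathcal D_0v_{i,L_i}|\le C_0x\,\theta_{i,L}4^{-L}.$$

*Proof.* By Lemma 1, there are $\varepsilon_{j,l}$-covers on $2w_{j,l}$ points of log-size at most
$$32\cdot2^lk_j\ln^2(2e8^l)\le C3^lk_j.$$
The same bound holds for the set selected in Step 1, because no two selected functions share a cover element.

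For $l\le L_j$, the mean distribution of the odd window of size $w_{j,l}$ is within $4^{-l}$ of $\mathcal D_0$. Lemma 2 with $y=x3^lk_j$ therefore gives
$$\mathcal D_0(B_{j,l})\le Cx(3/16)^l+4^{-l}\le Cx4^{-l}.\tag{3}$$
Except with probability $4e^{-xk_1}$, this holds simultaneously for all $f$, $j\in\{i-1,i\}$, and $l\le L_j$. Summation proves the first assertion.

Condition on odd observations for which (3) holds. Put $u_0=v_{i,0}$ and $u_l=v_{i,l}-v_{i,l-1}$. By (b), (c), and (3),
$$|u_l|\le2\theta_{i,l},\qquad\mathcal D_0(u_l\ne0)\le Cx4^{-l}\qquad(l\le L_i).\tag{4}$$
The function $u_l$ is determined by the $\pi_{j,s}$ with $j\in\{i-1,i\}\setminus\{0\}$ and $s\le l$. As $f$ varies, it thus ranges over at most $\exp(C3^lk_i)$ functions.

Let $w=w_{i,L}$, and let $\hat P$ and $P$ be the empirical and mean distributions of the even window of size $w$. Since $\|P-\mathcal D_0\|\le4^{-L}$, the probability bound in (4) also holds under $P$ for $l\le L$. Bernstein's inequality and a union bound show that, except with probability $2e^{-x3^lk_i}$, all $f$ satisfy
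$$|(\hat P-P)u_l|\le C\theta_{i,L}\Big(\sqrt{\frac{x4^{-l}\cdot x3^lk_i}{w}}+\frac{x3^lk_i}{w}\Big)\le Cx\,\theta_{i,L}4^{-L}(3/4)^{l/2}.$$
Summing over $l\le L$ gives $|(\hat P-P)v_{i,L}|\le Cx\theta_{i,L}4^{-L}$, except with probability $4e^{-xk_1}$.

The drift contributes $|(P-\mathcal D_0)v_{i,L}|\le2\theta_{i,L}4^{-L}$. Finally, $\theta_{i,l}\le(l-L+1)\theta_{i,L}$ for $l\ge L$, so (4) yields
$$|\mathcal D_0(v_{i,L_i}-v_{i,L})|\le Cx\sum_{l=L+1}^{L_i}\theta_{i,l}4^{-l}\le Cx\,\theta_{i,L}4^{-L}.$$
Adding the three bounds proves the second assertion. $\square$

*Proof of Proposition 1.* As in chaining with truncation [20], we follow each point up to its first failure. Let $U_{I+1}$ be the whole space. For a point $z$, let $i$ be the first index with $z\in U_i$. For $j<i$, facts (b) and (c) give $v_{j,L_j}=q_{j,L_j}-q_{j-1,L_{j-1}}$ at $z$. These terms sum to $q_{i-1,L_{i-1}}(z)$, which is within $12\Gamma_{i-1}$ of $f(z)$ by (a). Each remaining term satisfies $|v_{j,L_j}|\le\theta_{j,L_j}\le12(\Gamma_{j-1}+\Gamma_j)$. Hence
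$$\Big|\mathcal D_0f-\sum_{i=1}^I\mathcal D_0v_{i,L_i}\Big|\le24\sum_{i=1}^{I+1}G_i\,\mathcal D_0(U_i).\tag{5}$$

For the tuned estimator, apply Lemma 3 with $L=L_i$ and integrate its tail bound over $x$. Together with (5) and $\theta_{i,L_i}\le12G_i$, this bounds the expected error by $C\Phi$.

For the adaptive estimator, apply Lemma 3 with $x=1$ to all $i$ and all $L\le L_i$. On the resulting event, the intervals of level $i$ up to stage $L_i$ all contain $\mathcal D_0v_{i,L_i}$. The selected midpoint therefore lies in the interval of stage $L_i$, and it is within $2C_0\theta_{i,L_i}4^{-L_i}$ of $\mathcal D_0v_{i,L_i}$. Now use (5) again. $\square$

### 7.3 Proof of the Upper Bounds in Theorems 1 and 2

*Reduction to estimation.* For learning, fix $h_0\in\mathcal H$ and estimate the means of the functions $|h(x)-y|-|h_0(x)-y|$. At each $(x,y)$, these are obtained from $h(x)-h_0(x)$ by a 1-Lipschitz map that fixes zero. They therefore inherit the uniform bound and the covers of $\mathcal H-h_0$, which has the same dimension as $\mathcal H$. Thus Proposition 1 applies. An approximate minimizer of the estimates has excess risk at most twice the estimation error, plus an arbitrarily small amount.

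*Two properties of $\tau$.* The ratio $\tau(u^2)/u$ is non-increasing, so $u\mapsto\tau(u^2)$ is subadditive. Moreover, $\phi\ge d_s$ on the interval $(a_{s+1}/3,a_s/3]$, which has length $a_s/9$. Consequently,
$$\sum_{j\ge1}a_{j-1}\tau(K_j)\le\sum_{j\ge1}a_{j-1}\sum_{s<j}\tau(d_s)=3\sum_{s\ge0}a_s\tau(d_s)\le27\int_0^{1/3}\tau(\phi(\gamma))\,d\gamma.\tag{6}$$

Next, let $l=L_i+1$ and $n\le N$. If $n<2w_{i,l}$, then $\sqrt{k_i/n}>4^{-l}/\sqrt2$. Otherwise, maximality of $L_i$ gives $\Delta_n>4^{-l}$. In the other direction, we may take $n=2w_{i,L_i}$ in the definition of $\tau$. It follows that
$$\tfrac12\tau(k_i)\le4^{-L_i}\le6\tau(k_i).\tag{7}$$

*Theorem 1.* Divide $\mathcal F$, or $\mathcal H-h_0$ together with its loss functions, by the supremum of the absolute values of its members. If this supremum is zero, the task is trivial. The claimed bound scales accordingly, so we may assume that the supremum is one. Since the class contains $0$, we then have $\mathrm{fat}(\gamma)\ge1$ for $\gamma\le1/3$. Take $\phi=\max\{1,\mathrm{fat}\}$, which equals $\mathrm{fat}$ in (6).

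Choose $I=\lfloor\log_2(1/\Delta)\rfloor$ and $k_i=2^{i-1}$. Write $\alpha_j=\alpha(2^{j-1})$, so that $\alpha_0=1$ and $\varepsilon_{i,l}=\alpha_{i+l}$. If $1\le l\le L_i$, then $2w_{i,l}\Delta<1$, and hence $i+l\le I$. This gives
$$\Gamma_i\le\sum_{j=i}^I\alpha_j,\qquad G_i\le\sum_{j=i-1}^I(j-i+2)\alpha_j.$$
By (2), (7), and $2^{I+1}\Delta>1$, we have $4^{-L_i}\le C(2^i\Delta)^{1/3}$ for $i\le I+1$. Therefore
$$\Phi\le C\sum_{j=0}^I\alpha_j\sum_{i=1}^{j+1}(j-i+2)(2^i\Delta)^{1/3}\le C\sum_{j=0}^I\alpha_j(2^j\Delta)^{1/3}.$$
If $j\le I$ and $\alpha_j=a_{s-1}$, then $2^{j-1}<K_s$ and $2^j\Delta\le1$. The sum of $(2^j\Delta)^{1/3}$ over these $j$ is thus at most $C\tau(K_s)$. Hence $\Phi\le C\sum_{s\ge1}a_{s-1}\tau(K_s)$. Proposition 1, (6), and (2) complete the proof. $\square$

*Theorem 2(2).* Put $k_i=\lceil K_i+\lambda\rceil$. Let $I$ be the largest integer $i\le3\ln N$ with $2k_i\le N$, or zero if there is no such $i\ge1$. There are at most $3\ln^2(eN)$ pairs $(i,L)$ with $L\le L_i$. The failure probability in Proposition 1 is therefore at most $\delta$.

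We have $\varepsilon_{i,l}\le a_i$, and (7) gives $L_i\le\log_4(2/\tau(1))$. Thus $\Gamma_i\le C\Lambda a_i$. Under the doubling condition, $d_j\le\beta d_{j-1}$ and hence $K_{j+1}\le4\beta K_j$ for $j\ge1$. Then $\varepsilon_{i,l}\le a_{i+r}$ whenever $2^l\ge(4\beta)^r$, so $\Gamma_i\le C\Lambda a_i$ also holds with $\Lambda=\ln(4\beta)$. In either case,
$$\Phi\le C\Lambda\Big(\sum_{i=1}^Ia_{i-1}\tau(k_i)+a_I\Big).$$
If $2k_{I+1}>N$, then $a_I\le\sqrt2\,a_I\tau(k_{I+1})$. Otherwise $I+1>3\ln N$, and $a_I\le2/N\le2\tau(\lambda)$. Since $\tau(k_i)\le\tau(K_i)+2\tau(\lambda)$, the result follows from (6). $\square$

### 7.4 Proof of the Lower Bounds in Theorems 1 and 2

We use drifting hypercubes, as in [3, 17]. Let $1\le d\le\mathrm{fat}(\gamma)$ be an integer, and let $b_0,\dots,b_N\in[-1/2,1/2]$ with $b_0\ge0$. Draw $\sigma$ uniformly from $\{\pm1\}^d$. Given $\sigma$, and independently for each age $t$, draw $J_t$ uniformly from $\{1,\dots,d\}$ and a sign $W_t$ with conditional mean $b_t\sigma_{J_t}$. The observation $Z_t$ will be a fixed function of $(J_t,W_t)$, so that
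$$\|\mathcal D_s-\mathcal D_t\|\le|b_s-b_t|/2.$$

**Lemma 4.** *For each task, this function can be chosen so that the following holds. If an algorithm uses only $Z_1,\dots,Z_n$ and $\sum_{t=1}^nb_t^2\le d/384$, then its expected error, averaged over $\sigma$, is at least $\gamma b_0/4$. The same bound holds whenever its output is independent of $\sigma$.*

*Proof.* Reveal $J_1,\dots,J_n$. Given these indices and $\sigma$, the blocks $(W_t)_{t\le n:\,J_t=j}$ are independent, with laws $Q_j^{\sigma_j}$. Put $p_j=\|Q_j^+-Q_j^-\|$ and decompose
$$Q_j^\pm=(1-p_j)M_j+p_jT_j^\pm$$
with probability measures $M_j$ and $T_j^\pm$. Also reveal the set $S$ of blocks drawn from the second component, together with their signs. The set $S$ is independent of $\sigma$. Given the data and all revealed information, the signs outside $S$ are independent and uniform.

Signs with means $b$ and $-b$ have Kullback–Leibler divergence at most $3b^2$ for $|b|\le1/2$. Hence $\mathbb E\,\mathrm{KL}(Q_j^+\|Q_j^-)\le1/128$, and the inequalities of Pinsker and Jensen give
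$$\mathbb E|S|\le d/16.\tag{8}$$
If the output is independent of $\sigma$, we instead condition only on the output and take $S=\emptyset$.

*Uniform estimation.* Let $z_1,\dots,z_d$ be $\gamma$-shattered. Put $Z=z_J$ if $W=1$, and $Z=z_0$ otherwise. Conditionally, $\mathcal D_0f-\hat D(f)$ is a fixed quantity plus $\frac{b_0}{2d}\sum_{j\notin S}\sigma_jf(z_j)$. By symmetry of the signs and the triangle inequality, the conditional expected error is at least
$$\frac{b_0}{2d}\,\mathbb E_\sigma\sup_f\Big|\sum_{j\notin S}\sigma_jf(z_j)\Big|\ge\frac{b_0\gamma}{2d}(d-|S|).$$
Now apply (8).

*Learning a convex class.* Let $x_1,\dots,x_d$ be $\gamma$-shattered around $s$. The restriction of $\mathcal H$ to these points contains the cube $s+[-\gamma,\gamma]^d$. Indeed, the $2^d$ shattering functions meet every closed orthant around any point of the cube, so no hyperplane strictly separates that point from their convex hull.

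Put $Z=(x_J,s_J+\gamma W)$. The optimal risk at $x_j$ is $\gamma(1-b_0)$, and a member of $\mathcal H$ attains it at all $x_j$ simultaneously. For $j\notin S$, every prediction has risk at least $\gamma$ on average over $\sigma_j$. The expected error is thus at least $15\gamma b_0/16$.

*Learning an arbitrary class.* Define
$$r(m)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\sum_{j=1}^m\sigma_jh(x_j),$$
where points may repeat. Then $r$ is non-decreasing and $r(d)\ge\gamma d$. For $1\le m\le d$, repeat each of $m$ points $u=\lfloor d/m\rfloor$ times. By Khintchine's inequality, a sum of $u$ independent signs has expected absolute value at least $\sqrt{u/2}$. Jensen's inequality then gives
$$r(d)\ge\sqrt{u/2}\;r(m)\ge\tfrac12\sqrt{d/m}\;r(m).$$
With (8), this implies $\mathbb E\,r(|S|)\le r(d)/2$.

Choose $x_1,\dots,x_d$ attaining at least $3r(d)/4$, and put $Z=(x_J,(1+W)/2)$. The risk of $h$ is $\frac12-\frac{b_0}d\sum_j\sigma_j(h(x_j)-\frac12)$. The signs outside $S$ are uncorrelated with the output $\hat h\in\mathcal H$, so $\mathbb E\sum_j\sigma_j\hat h(x_j)\le\mathbb E\,r(|S|)$. The expected error is therefore at least $b_0r(d)/(4d)\ge\gamma b_0/4$. $\square$

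*Proof of the lower bounds.* Given a profile, take $b_0=\tau(d)/40$ and $b_t=(b_0-\Delta_t)_+$. Let $n_0$ be the number of ages $t\ge1$ with $b_t>0$. If $n_0\ge1$, then $\tau(d)\le\sqrt{d/n_0}+b_0$, and so
$$\sum_{t\ge1}b_t^2\le n_0b_0^2\le d/39^2.$$
The streams have the required profile, and Lemma 4 gives error at least $\gamma\tau(d)/160$. Take $d=\mathrm{fat}(\gamma)$, or $d=N$ if the dimension is infinite. This proves Theorem 2(1). For $\Delta_t=\min\{1,t\Delta\}$ the streams have rate $\Delta$, so (2) gives the lower bound in Theorem 1. $\square$

For the long-run average error, put $b=\min\{1,(d\Delta)^{1/3}\}/40$ and $n=\lceil b/\Delta\rceil$. Concatenate blocks with independent sign vectors, in which the bias rises linearly to $b$, stays there, and returns to zero, each over $n$ steps. Earlier blocks carry no information about the current signs, and $2nb^2\le d/384$. Lemma 4 thus applies at one third of all steps.

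### 7.5 Proof of Theorem 3

*Part 1.* Let $n$ be the window length, and fix $\gamma_0$ with $\mathrm{fat}(\gamma_0)\ge1$. We first apply Lemma 4 to stationary streams. The choice $d=1$, $\gamma=\gamma_0$, $b_t=1/(20\sqrt n)$ gives error $cn^{-1/2}$. The choice $d=n$, $\gamma=cn^{-1/p}$, $b_t=1/20$ gives error $cn^{-1/p}$.

Next take $d=1$, $\gamma=\gamma_0$, and $b_0=\min\{1/2,n\Delta\}$. Put $b_t=b_0(1-2t/(n+1))$ for $t\le n+1$, and $b_t=-b_0$ afterward. These streams have rate $\Delta$. Changing the sign $\sigma$ only reverses the order of $\mathcal D_1,\dots,\mathcal D_n$. The output is therefore independent of $\sigma$, and the error is at least $\gamma_0b_0/4$.

Altogether, the worst-case error is at least
$$c\max\big\{n^{-1/\max\{2,p\}},\min\{1,n\Delta\}\big\}\ge c\Delta^{1/(1+\max\{2,p\})}.$$

*Part 2.* Let $s=\lceil\Delta^{-p/(p+1)}\rceil$. Choose $8s$ grid points in $[0,1/2]^p$ with pairwise distances at least $2r$, where $r\asymp s^{-1/p}\asymp\Delta^{1/(p+1)}$. Give them the labels $1/2+r\sigma_j$, with independent uniform signs.

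At age $t$, let $X=(1,\dots,1)$ with probability $\min\{1/4,|s-t|\Delta\}$. Its label is $3/4$ for $t<s$ and $1/4$ for $t>s$. With the remaining probability, draw a uniform labeled grid point. This stream has rate $\Delta$. For small $\Delta$, a member of $\mathcal H$ fits all grid labels together with either label at the corner. Hence the optimal risk is zero, and every empirical risk minimizer follows a strict majority at the corner.

The expected number of corner labels $3/4$ is at most $s^2\Delta/2$. Among the first $4s$ observations, the expected number of corner labels $1/4$ is at least $9s^2\Delta/2$. Since $s^2\Delta\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, the outdated label wins in every window of length $n\ge4s$. All these windows have error at least $s\Delta/2$.

A window of length $n<4s$ misses at least $4s$ grid points. Given the window, the output errs by at least $r$ at each missing point with probability at least $1/2$, independently. By Hoeffding's inequality, it does so at $s$ or more points, except with probability $e^{-s/2}$. Its error is then at least $3r/32$. Take a union bound over $n<4s$, and fix a sign vector by averaging. $\square$

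### 7.6 Proof of Proposition 2

On $\prod_{j\ge1}\{0,1,\dots,8^j\}$, define
$$\mathcal F_j=\big\{z\mapsto2^{-j}\mathbf 1[z_j\in A]:A\subset\{1,\dots,8^j\}\big\}.$$
Let $\mathcal F^\cup=\bigcup_j\mathcal F_j$, and let $\mathcal F^\Sigma$ consist of the finite sums $\sum_jf_j$ with $f_j\in\mathcal F_j$. Both classes $2^{-j-1}$-shatter $8^j$ points. Truncation after $j$ terms gives a uniform $2^{-j}$-cover of log-size $O(8^j)$. Thus both have $\mathrm{fat}(\gamma)\asymp\gamma^{-3}$. By Theorem 1, it suffices to bound the error from above for $\mathcal F^\cup$ and from below for $\mathcal F^\Sigma$. Put $n_j=2^j\lceil\Delta^{-2/3}\rceil$, and call $j$ *active* if $8^{j+1}\Delta\le1$.

For $\mathcal F^\cup$, estimate each active $\mathcal F_j$ by empirical means over $Z_1,\dots,Z_{n_j}$. The error on $\mathcal F_j$ has expectation at most $2^{-j}(\sqrt{8^j/n_j}+n_j\Delta)\le3\Delta^{1/3}$. By the Efron–Stein inequality, its standard deviation is at most $2^{-j}n_j^{-1/2}\le2^{-j}\Delta^{1/3}$. The expected maximum over active $j$ is hence at most $4\Delta^{1/3}$. Estimating all other functions by zero costs at most $2\Delta^{1/3}$.

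For $\mathcal F^\Sigma$, let the inactive coordinates be zero. On the active ones, run independent copies of the estimation construction of Lemma 4, with $d=8^j$. The bias of coordinate $j$ equals $n_j\Delta/100$ up to age $n_j$, decreases linearly to zero at age $2n_j=n_{j+1}$, and stays zero. Only one coordinate changes at a time, so the stream has rate $\Delta$. The squared biases of coordinate $j$ sum to at most $2n_j^3\Delta^2/10^4\le8^j/384$.

Reveal the sets in (8) for all coordinates and apply the symmetry argument of Lemma 4. After dropping the absolute value, the supremum over $\mathcal F^\Sigma$ splits into a sum over coordinates. Each active coordinate contributes at least $c2^{-j}n_j\Delta\ge c\Delta^{1/3}$, and their number is of order $\ln(1/\Delta)$. $\square$

### 7.7 Proof of Theorem 4

*Upper bound.* Take $\phi=\max\{1,\mathrm{fat}\}$, so that $K_j\le Ca_j^{-p}$. Let $J$ be the last index with $a_J\ge\Delta^{1/(3+p)}$. Fix $1\le j\le J$ and put
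$$\gamma=a_j,\qquad w=\lceil(\gamma^{p+1}\Delta)^{-1/2}\rceil,\qquad\kappa=C\gamma^{-p}\ln^2(1/\Delta).$$
For small $\Delta$, both $2w$ and $K_j$ are at most $1/\Delta$. Lemma 1 with $n=\lceil1/\Delta\rceil$ thus gives $\gamma$-covers of size at most $e^\kappa$ on any $2w$ points. Select a set $\mathcal G\subset\mathcal H$ as in Step 1 of Algorithm 1, with tolerance $2\gamma$ on the odd window of size $w$. By Lemma 2, except with probability $\Delta$, some $g^*\in\mathcal G$ satisfies
$$\mathcal D_0(|g^*-h^*|>6\gamma)\le\zeta:=C(\kappa/w+w\Delta).$$

We run a tournament in the manner of [5]. For $g,g'\in\mathcal G$, define the antisymmetric statistic
$$\psi_{g,g'}=\Big(Y-\frac{g+g'}2\Big)\operatorname{sign}(g-g')\,\mathbf 1[|g-g'|>16\gamma].$$
Let $\hat P$ be the empirical distribution of the even window of size $w$, and let $\hat g_j$ maximize $\min_{g'}\hat P\psi_{g,g'}$ over $g\in\mathcal G$.

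Write $\mu(g)=\mathcal D_0(|g-g^*|>16\gamma)$. Since $h^*$ is the regression function, $\mathcal D_0\psi_{g^*,g}\ge(8\gamma-6\gamma)\mu(g)-\zeta$. By Bernstein's inequality, except with probability $\Delta$, all $g\in\mathcal G$ satisfy
$$|(\hat P-\mathcal D_0)\psi_{g^*,g}|\le C\Big(\sqrt{(\mu(g)+w\Delta)\kappa/w}+\kappa/w+w\Delta\Big).$$
By the AM–GM inequality, it follows that $\hat P\psi_{g^*,g}\ge\gamma\mu(g)-\eta$, where $\eta=C(\kappa/(\gamma w)+w\Delta)$. In particular, $g^*$ has score at least $-\eta$, and so does $\hat g_j$. Antisymmetry gives $\hat P\psi_{g^*,\hat g_j}\le\eta$, and hence $\mu(\hat g_j)\le2\eta/\gamma$. Therefore
$$\mathcal D_0(|\hat g_j-h^*|>22a_j)\le C\ln^2(1/\Delta)\sqrt{\Delta a_j^{-p-3}}.$$

Set $\hat g_0=0$ and $\hat h=\sum_{j=1}^J\mathrm{clip}_{44a_{j-1}}(\hat g_j-\hat g_{j-1})$. At any point, let $j$ be the first index with $|\hat g_j-h^*|>22a_j$, or $J+1$ if there is none. The earlier terms telescope, and so $|\hat h-h^*|\le Ca_j$. The failure events have total probability at most $2J\Delta$. Thus
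$$\mathbb E\,\mathcal D_0(\hat h-h^*)^2\le C\ln^2(1/\Delta)\sqrt\Delta\sum_{j=1}^Ja_j^{(1-p)/2}+Ca_J^2+CJ\Delta.$$
Since $J\le C\ln(1/\Delta)$ and $a_J\asymp\Delta^{1/(3+p)}$, this is the claimed bound.

*Lower bounds.* Let $x_0,\dots,x_d$ be $\gamma$-shattered around $s$, with $d\ge1$. Give $x_0$ mass $1-m$ and each other point mass $m/d$. At age $t$, let $Y$ be Bernoulli with mean $s_0$ at $x_0$ and mean $s_j+\sigma_j\xi_t$ at $x_j$, where $|\xi_t|\le\xi_0=\gamma$. By the cube property in the proof of Lemma 4, all these regression functions belong to $\mathcal H$. One step changes the distribution by $m|\xi_t-\xi_{t-1}|$.

Bernoulli laws with means $s_j\pm\xi\in[1/4,3/4]$ have divergence at most $22\xi^2$. The argument for (8) therefore applies if
$$\frac{22m}d\sum_t\xi_t^2\le\frac1{128},\tag{9}$$
where the sum runs over the observations used. Each unrevealed sign contributes at least $m\gamma^2/d$ to the expected error, which is hence at least $15m\gamma^2/16$.

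For the minimax bound, take $\xi_t=(\gamma-t\Delta/m)_+$ and $m=\min\{1,\sqrt{d\Delta/\gamma^3}/60\}$. The stream has rate $\Delta$, and $\sum_{t\ge1}\xi_t^2\le m\gamma^3/\Delta$ implies (9). A fixed small $\gamma$ with $d=1$ gives error $c\sqrt\Delta$. The choice $\gamma=\Delta^{1/(3+p)}$ with $d\asymp\gamma^{-p}$ gives error $c\Delta^{2/(3+p)}$.

For a single window of length $n$, first take $m=1$, $\xi_t=\gamma=cn^{-1/(2+p)}$, and $d\asymp\gamma^{-p}$. Then (9) holds for small $c$, and the error is at least $cn^{-2/(2+p)}$. Next take a fixed small $\gamma$, $d=1$, and $m=\min\{1,n\Delta\}$. Put $\xi_t=\gamma(1-2t/(n+1))$ for $t\le n+1$, and $\xi_t=-\gamma$ afterward. This stream has rate $\Delta$. As in Section 7.5, the output is independent of $\sigma$, so the error is at least $m\gamma^2$. The larger of these two bounds is at least $c\Delta^{2/(4+p)}$. $\square$
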